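# A Sharp Degree Threshold for Estimating Correlation Clustering Cost in Streams without Additive Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Assadi, Shah and Wang (NeurIPS 2023) estimate the optimal correlation clustering cost of an $n$-vertex graph in one pass and small space, at the price of an additive error $\delta n^2$. On general graphs, some additive error is unavoidable in sublinear space. We determine when it can be removed on graphs of a given minimum degree.

Suppose every vertex has at least $d\ge2$ positive neighbors, counting itself, and let $\alpha^*=\max\{1,\frac{n-d}{2d}\}$. For every fixed $\varepsilon>0$, a single-pass algorithm with approximation factor at most $(1-\varepsilon)\alpha^*$ needs $\Omega(n)$ bits, even in insertion-only streams. In contrast, the factor $(1+\varepsilon)\alpha^*$ is achievable with no additive error in $\tilde O(n/d)$ bits, even in dynamic streams, and this space is optimal up to logarithmic factors. Thus for $d=\Omega(n)$ the space jumps from linear to polylogarithmic at $\alpha^*$.

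For $d=\Omega(n)$, a second pass gives factor $1+\varepsilon$ in polylogarithmic space. If all degrees lie between $d$ and $2d$, one pass gives factor $1+\varepsilon$ in $\tilde O(n/d)$ bits. Our algorithms use exponential time after the stream ends.

## 1 Introduction

In correlation clustering [BBC04], every pair of $n$ vertices is labeled $(+)$ or $(-)$. A partition of the vertices pays for each $(+)$ pair that it separates and each $(-)$ pair that it keeps together. The minimum cost, denoted $\mathsf{OPT}$, measures how clusterable the input is. If running time is ignored, $\mathsf{OPT}$ can be $(1+\varepsilon)$-approximated in one pass over the labeled pairs with $\tilde O(n)$ bits [BCMT23]. Conversely, any finite approximation factor requires $\Omega(n)$ bits [ACG+15].

Assadi, Shah and Wang [ASW23] went below this barrier by allowing an additive error $\delta n^2$. They obtain a constant factor in $\tilde O(\delta^{-5})$ space, and factor 3 in expectation in $2^{O(1/\delta)}\mathrm{polylog}(n)$ space. They also prove lower bounds for small additive errors. Liu, Villalobos and Zhang [LVZ26] study the same task in node-arrival streams, again with additive error.

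Degrees play a special role in [ASW23]. The basic tests in their first algorithm require degree at least $\delta n$, and vertices of lower degree are charged to the additive term. Their experiments drop that term because the test graphs have high degrees. Their theorems, however, give no multiplicative guarantee when $\mathsf{OPT}\ll\delta n^2$, however large the degrees are. This leads to the question we study:

> *Can a bound on the **degrees** replace the **additive error**, and if so, at what approximation factor?*

Sampling alone cannot achieve this, because distinguishing a clique from a clique with one missing edge takes $\Omega(n^2)$ queries. The known multiplicative estimates from vertex samples [BDV18, BK26] concern maximization objectives whose optimum is large. Here the optimum can be 1 in a graph with $\Omega(n^2)$ positive edges.

### 1.1 Our Contributions

The *degree* of a vertex is its number of $(+)$ neighbors, counting itself. A *$(d,\Delta)$-graph* has all degrees in $[d,\Delta]$, so $\Delta=n$ imposes only a minimum degree. Define

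$$\alpha^*:=\max\left\{1,\ \frac{\min\{\Delta,\,n-d\}}{2d}\right\}.$$

An $(\alpha,\beta)$-approximation is a number between $\mathsf{OPT}$ and $\alpha\,\mathsf{OPT}+\beta$. When $\beta=0$ we call it an $\alpha$-approximation. Our two main results identify $\alpha^*$ as the threshold.

> **Result 1.** On $(d,\Delta)$-graphs, a $(1+\varepsilon)\alpha^*$-approximation can be computed with high probability in one pass over a dynamic stream, using $\frac nd\cdot\mathrm{poly}(\log n/\varepsilon)$ bits.

> **Result 2.** Let $d\ge2$, and let $\Delta\ge n-d$ or $\Delta\le n-2d$. If $1\le\alpha\le(1-\varepsilon)\alpha^*$, then a single-pass $\alpha$-approximation on $(d,\Delta)$-graphs requires $\Omega(\varepsilon n)$ bits, even in insertion-only streams.

For example, minimum degree $n/3$ permits a $(1+\varepsilon)$-approximation in polylogarithmic space. At minimum degree $n/4$ the threshold is $3/2$, and at $n/5$ it is $2$. For $d$-regular graphs, Result 1 gives factor $1+\varepsilon$ for every $d$. We do not claim that $\alpha^*$ is tight when $n-2d<\Delta<n-d$.

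The threshold is specific to one pass. Two passes give factor $1+\varepsilon$ in $\frac nd\cdot\mathrm{poly}(\Delta/d,\log n,1/\varepsilon)$ bits (Corollary 4.7).

Our last result shows that the space in Result 1 is optimal. It also settles the dependence on $\delta$ in the algorithms of [ASW23], when running time is unrestricted.

> **Result 3.** If $d\ge2$, $\Delta\ge2d$ and $n\ge5d$, then any finite factor on $(d,\Delta)$-graphs requires $\Omega(n/(pd))$ bits in $p$ passes. On unrestricted graphs, for every fixed $\alpha>1$ and $1/n\le\delta\le1/200$, the single-pass space complexity of $(\alpha,\delta n^2)$-approximation is $\tilde\Theta(1/\delta)$.

For comparison, [ASW23] prove $\Omega(1/\delta)$ for $\alpha=1$, and $\Omega(\sqrt n)$ for $\alpha<6/5$ with a small linear additive error.

### 1.2 Our Techniques

We treat large and small optima separately, as approximation schemes for dense minimization problems do (e.g., [GG06]).

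**Large optimum.** Here a sample of $\tilde O(n/d)$ vertices suffices. To prove this, we freeze the near-cliques of the graph, in the spirit of the atoms of [CLLN23]. On the remaining vertices we adapt the minimax comparison that Bender and Krauthgamer [BK26] use for Max-Cut.

**Small optimum.** A smaller sample contains one pivot $p_i$ from each large cluster. We cannot store the pivots' adjacency columns $a_{p_i}$, but we can sketch them. This lets us estimate the norm of $A-\sum_i a_{p_i}a_{p_i}^{\top}$, the Nyström residual [WS01] of the adjacency matrix. We use the bilinear sketch of [IM08], which [ACG+15] applied to an explicitly given clustering.

The residual counts scattered errors correctly, but it misprices the few vertices that have many errors or that the pivots misread. We correct for them using a linear *signature* of each row, which vanishes on error-free rows.

**The threshold.** Consider a vertex that is fully joined to two cliques. Its signature shows that there are two such cliques, but not which two. Its cost is the size of the smaller one, which can range from $d$ to about $\min\{\Delta,n-d\}/2$. We show that this is the worst ambiguity that a signature can leave. A reduction from INDEX then shows that every small-space single-pass algorithm suffers from it.

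## 2 Preliminaries

### 2.1 Notation

Let $N[v]$ be the closed positive neighborhood of $v$, and let $d_v=|N[v]|$. Let $A$ be the symmetric $0/1$ matrix whose column $a_v$ indicates $N[v]$.

We fix an optimal clustering $\mathcal O$ and write $\mathcal O(v)$ for the cluster of $v$. An *error* is a pair for which $\mathcal O$ pays. The number of errors at $v$ is $e_v=|N[v]\triangle\mathcal O(v)|$, so $\sum_ve_v=2\,\mathsf{OPT}$. Moving one vertex cannot improve $\mathcal O$, and therefore

$$e_v\le|N[v]\triangle C|\qquad\text{for every }C\in\mathcal O\cup\{\emptyset\}.\tag{1}$$

Considering the cases $d\le n/2$ and $d>n/2$ shows that $\Delta/d\le4\alpha^*$.

Throughout, $n$ is large, $\varepsilon\in(0,1)$, logarithms are natural, and $\tilde O$ hides powers of $\log n$. The letter $c$ denotes a sufficiently small positive constant. Constants in $O(\cdot)$ are absolute and do not depend on $c$. High probability means $1-O(1/n)$.

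### 2.2 The Streaming Model

In an insertion-only stream, each pair arrives exactly once with its label. A dynamic stream inserts and deletes labels, has polynomial length, and ends with exactly one label on each pair. The algorithm knows $n,d,\Delta$. We count all its memory, including stored randomness, and place no limit on its time.

### 2.3 Standard Technical Tools

**Proposition 2.1** (Chernoff bound). *Let $X$ be a sum of independent variables in $[0,b]$. For $\eta\in(0,1)$ and $D>0$,*
$$\Pr\big[|X-\mathbb EX|>\eta(\mathbb EX+D)\big]\le2\exp(-\eta^2D/3b).$$

**Proposition 2.2** (cf. [ACG+15, BCMT23]). *On an instance with $s\le n$ vertices, the optimum can be estimated within a factor $1\pm\zeta$, with probability $0.99$, in one pass over a dynamic stream using $s\cdot\mathrm{poly}(\log n/\zeta)$ bits.*

Indeed, a clustering costs $\sum_C\mathrm{cut}(C)+\sum_C\binom{|C|}2-|E^+|$, and the first sum is at most twice this cost. So it suffices to count the positive edges and maintain a cut sparsifier for them [AGM12].

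**Proposition 2.3** ([KNR99, KS92]). *For success probability $2/3$, INDEX on $m$ bits needs $\Omega(m)$ bits of one-way communication. Set disjointness on $[m]$ needs $\Omega(m)$ bits with any number of rounds.*

Call a nonempty set $K$ an *atom* if $|N[v]\triangle K|\le|K|/100$ for all $v\in K$. Variants of the following fact are well known (cf. [CLLN23]).

**Lemma 2.4.** *In any optimal clustering, each atom lies inside one cluster, and disjoint atoms lie in different clusters.*

*Proof.* Let $s=|K|$ and $\beta=1/100$. Making $K$ a cluster of its own affects only pairs that meet $K$, and leaves at most $\beta s^2$ disagreements among them. The optimal clustering therefore also has at most $\beta s^2$ disagreements there. Hence the two clusterings differ on at most $2\beta s^2$ pairs.

Averaging over $v\in K$ gives an optimal cluster $C$ with $|C\triangle K|\le4\beta s$. By (1), every $v\in K$ has $e_v\le5\beta s$. If $v\notin C$, then $e_v\ge|N[v]\cap C|\ge(1-5\beta)s$, a contradiction. So $K\subseteq C$, and $K$ is more than half of $C$. ∎

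## 3 An Algorithm based on Vertex Sampling

This section gives the estimator that we use when the optimum is large.

**Theorem 1.** *Let $0<d\le\Delta\le n$ and $\zeta\in(0,1)$. Suppose that $G$ is a $(d,\Delta)$-graph, or that $G$ is arbitrary and $\Delta=n$. A single-pass dynamic streaming algorithm with $\frac nd\cdot\mathrm{poly}(\log n/\zeta)$ bits outputs a $(1+\zeta,\zeta d\Delta)$-approximation with probability $0.9$.*

In this section, set
$$\eta=\frac{c\zeta}{\log n},\qquad\kappa=\frac{\log^2n}{c\eta^4},\qquad\rho=\frac\kappa d,\qquad\Lambda=\mathsf{OPT}+d\Delta.$$
If $\rho\ge1$, Proposition 2.2 already proves the theorem. Otherwise, let $S$ contain each vertex independently with probability $\rho$.

**Lemma 3.1.** *With probability $0.95$, $\ |\mathsf{OPT}(G[S])/\rho^2-\mathsf{OPT}|=O(\eta\Lambda\log n)$.*

We first set aside the part of the graph whose clustering is forced. Let $w_v=\max\{d_v,d\}$.

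**Claim 3.2.** *There are sets $K_1,\dots,K_k$, contained in distinct clusters of $\mathcal O$, such that $|K_i|\ge d/3$ and $|N[v]\triangle K_i|\le|K_i|/400$ for all $v\in K_i$. The set $W$ of remaining vertices satisfies $\sum_{v\in W}w_v=O(\Lambda)$.*

*Proof.* Call $v$ *loose* if $e_v>|\mathcal O(v)|/1000$. From each cluster $C$ with $|C|\ge d/2$ and at most $|C|/1000$ loose vertices, take the vertices that are not loose. These sets have the stated properties.

Vertices with $d_v<d$ occur only when $\Delta=n$, so they contribute at most $d\Delta$ to the sum. Every other $v\in W$ has $w_v=d_v\le|\mathcal O(v)|+e_v$, and one of the following holds.

- The vertex is loose. Then $d_v\le1001e_v$.
- Its cluster has fewer than $d/2$ vertices. Then $d_v\le2e_v$.
- Its cluster $C$ has more than $|C|/1000$ loose vertices. Then $\sum_{u\in C}e_u\ge|C|^2/10^6$, so $\sum_{u\in C}d_u=O(\sum_{u\in C}e_u)$.

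These vertices contribute $O(\mathsf{OPT})$ in total. ∎

We describe clusterings by labels $0,\dots,n$. The vertices of $K_i$ have label $i$, and two vertices are together when they share a nonzero label. Put $K_a=\emptyset$ for $a\notin[k]$.

Giving $v\in W$ the label $a$ costs $\lambda_{va}=|(N[v]\triangle K_a)\setminus W|$ on the pairs from $v$ to $V\setminus W$. Let $\ell(v,a;u,b)$ indicate that $u\ne v$ and that $\{v,u\}$ is a disagreement under the labels $a,b$. For a nonnegative array $X=(X_{va})_{v\in W}$, define
$$F(X)=\sum_{v,a}\lambda_{va}X_{va}+\frac12\sum_{v,a,u,b}\ell(v,a;u,b)X_{va}X_{ub},$$
$$t_{va}(X)=\frac{\partial F}{\partial X_{va}}(X),\qquad g_v(X)=\min_at_{va}(X).$$
Let $\mathcal X$ be the set of arrays with all row sums equal to 1, and let $E_0$ be the number of errors that avoid $W$. Rounding the rows independently shows that
$$\mathsf{OPT}\le E_0+\min_{X\in\mathcal X}F(X).\tag{2}$$

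We use three properties of $S$.

- **(S1)** $\big||U\cap S|/\rho-|U|\big|\le\eta(|U|+d)$ whenever $U$ is $K_a$, $N[v]\triangle K_a$ or $(N[v]\triangle K_a)\setminus W$.
- **(S2)** $\sum_{v\in W\cap S}w_v/\rho=O(\Lambda)$.
- **(S3)** The numbers of errors inside $S$ and inside $S\setminus W$, divided by $\rho^2$, are within $\eta\Lambda$ of $\mathsf{OPT}$ and $E_0$, respectively.

Property (S1) holds with high probability by Proposition 2.1. Property (S2) holds with probability $0.99$ by Markov's inequality. Since $e_v\le\Delta$, each quantity in (S3) has variance at most
$$\frac{\mathsf{OPT}}{\rho^2}+\frac1\rho\sum_ve_v^2\le\frac{3d\Delta\,\mathsf{OPT}}\kappa\le\frac{\Lambda^2}\kappa.$$
So (S3) holds with probability $0.99$ by Chebyshev's inequality.

**Claim 3.3.** *With high probability, (S2) implies the following. Every nonnegative array $Z$ with total mass $O(\Lambda/d)$ and with $g_v(Z)\le2w_v$ for all $v\in W$ satisfies*
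$$\sum_{v\in W}\big(1-\mathbf 1_S(v)/\rho\big)g_v(Z)\le O(\eta\Lambda\log n).$$

*Proof.* Split $W$ into $O(\log n)$ classes $W_D=\{v\in W:D\le w_v<2D\}$, where $D=2^jd\le\Delta$. Fix a class and let $\mu=\eta^2D/(12\log n)$.

We build a net by Maurey's empirical method. Round each entry of $Z$ to a neighboring multiple of $\mu$, independently and without bias. By Proposition 2.1 and Markov's inequality, some outcome $Z'$ has mass $O(\Lambda/d)$ and satisfies
$$|t_{va}(Z')-t_{va}(Z)|\le\eta(t_{va}(Z)+D)\qquad\text{for all }v,a.$$
For $v\in W_D$, the number $h_v=\min\{g_v(Z'),4D\}$ is then within $5\eta D$ of $g_v(Z)$. By Claim 3.2 and (S2), replacing $g_v(Z)$ by $h_v$ changes the sum over $W_D$ by $O(\eta\Lambda)$.

The arrays of mass $O(\Lambda/d)$ with entries in $\mu\mathbb Z_{\ge0}$ form a family that does not depend on $S$. Its size is $\exp\big(O(\frac{\Lambda\log^2n}{\eta^2dD})\big)$. For a fixed member, we have $\sum_{v\in W_D}h_v=O(\Lambda)$. By Proposition 2.1, the sum $\sum_{v\in W_D\cap S}h_v/\rho$ is within $O(\eta\Lambda)$ of this, except with probability
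$$2\exp\Big(-\frac{\eta^2\Lambda\rho}{12D}\Big)=2\exp\Big(-\frac{\Lambda\log^2n}{12c\,\eta^2dD}\Big).$$
Since $\Lambda\ge dD$ and $c$ is small, a union bound over all members and classes completes the proof. ∎

*Proof of Lemma 3.1.* Restricting $\mathcal O$ to $S$ and using (S3) gives the upper bound on $\mathsf{OPT}(G[S])$.

For the lower bound, (S1) makes each $K_i\cap S$ an atom of $G[S]$. By Lemma 2.4, an optimal clustering of $G[S]$ is therefore described by a labeling of $W\cap S$. Let $Y_{va}=1/\rho$ if $v\in W\cap S$ has label $a$, and let $Y_{va}=0$ otherwise. Properties (S1)–(S3) give
$$\mathsf{OPT}(G[S])/\rho^2\ge E_0+(1-\eta)F(Y)-O(\eta\Lambda).\tag{3}$$

For $X,X'\in\mathcal X$, define
$$\Psi(X,X')=\sum_{v,a}(X_{va}-Y_{va})\,t_{va}\Big(\frac{X'+Y}2\Big).$$
This function is affine in each argument. Since $F$ is quadratic, $\Psi(X,X)=F(X)-F(Y)$. The minimax theorem gives
$$\min_XF(X)-F(Y)\le\min_X\max_{X'}\Psi=\max_{X'}\min_X\Psi\le\max_{X'}\sum_{v\in W}\Big(1-\frac{\mathbf 1_S(v)}\rho\Big)g_v\Big(\frac{X'+Y}2\Big).$$
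The array $Z=(X'+Y)/2$ has mass $O(\Lambda/d)$ by Claim 3.2 and (S2). By (S1),
$$g_v(Z)\le t_{v0}(Z)\le d_v+\frac{|N[v]\cap S|}{2\rho}\le2w_v.$$
Claim 3.3 therefore gives $\min_XF(X)\le F(Y)+O(\eta\Lambda\log n)$. Combining this with (2) and (3) proves the lemma. ∎

**Finalizing the proof of Theorem 1.** Store $S$, aborting if $|S|>2\rho n$, and run Proposition 2.2 on $G[S]$ with accuracy $c\zeta$. Dividing by $\rho^2$ gives, with probability $0.9$, a number $Z_0$ with $|Z_0-\mathsf{OPT}|\le\zeta\Lambda/4$. Output $(Z_0+\zeta d\Delta/4)/(1-\zeta/4)$. ∎

## 4 An Algorithm based on Pivot Residuals

We now remove the additive error.

**Theorem 2.** *On $(d,\Delta)$-graphs, a single-pass dynamic streaming algorithm with $\frac nd\cdot\mathrm{poly}(\log n/\varepsilon)$ bits outputs a $(1+\varepsilon)\alpha^*$-approximation with high probability.*

The parameters for this section are
$$\eta=c\varepsilon,\quad\kappa=\frac{\log n}{c\eta^2},\quad\sigma=\frac\kappa d,\quad\tau=\frac c{\kappa^2},\quad\tau'=\frac{c\tau}\kappa,\quad\xi=\frac{c\eta}{\kappa\log n},\quad\Gamma=\frac{\Delta\log n}c.$$
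We assume $\sigma<1$, since otherwise Proposition 2.2 suffices.

### 4.1 Sketching Tools for Residuals and Row Sums

**Lemma 4.1.** *Let $Q\subseteq V$ be given before the stream. A sketch of $|Q|\cdot\mathrm{poly}(\log n/\eta)$ bits supports the following query. Given $p_1,\dots,p_k\in Q$, chosen independently of the sketch, let $R=A-\sum_ia_{p_i}a_{p_i}^\top$. With high probability the sketch returns $\hat F$ with $\|R\|_F^2\le\hat F\le(1+\eta)\|R\|_F^2$.*

*Proof.* Draw two independent sign vectors $x,y$, each 4-wise independent. Maintain $x^\top Ay$, and maintain $x^\top a_q$ and $y^\top a_q$ for all $q\in Q$. These numbers determine $x^\top Ry$. Its second moment is $\|R\|_F^2$, and its fourth moment is at most $3\,\mathbb E\|Ry\|^4\le9\|R\|_F^4$. Take a median of means of $O(\eta^{-2}\log n)$ copies of its square, and rescale. ∎

The second tool uses the isolation idea behind $\ell_0$-sampling [FIS08].

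**Lemma 4.2.** *For $0<\xi\le1/16$, there is a random $0/1$ matrix $\Pi$ with $n$ columns, whose number of rows and description length are $\mathrm{poly}(\log n/\xi)$, with the following property. Let $Y$ be a matrix with $n$ rows, $m$ of them nonzero. Let $\varphi$ be a function on rows with $\varphi(0)=0$ and $|\varphi|\le\Gamma$. From $\Pi Y$ one can compute, with high probability, numbers $\hat m$ and $\hat S$ such that*
$$m\le\hat m\le16m,\qquad0\le\hat S-\sum_v\varphi(Y_v)\le O(\xi\Gamma m).$$

*Proof.* For each rate $\pi=2^{-j}\in[\xi/n,1]$, draw $O(\xi^{-4}\log n)$ independent sets. Each set contains every vertex with probability $\pi$, pairwise independently. The sketch stores, for each set, the sum $y$ of its rows.

A set contains a given nonzero row and no other nonzero row with probability between $\pi-\pi^2m$ and $\pi$. It contains two or more nonzero rows with probability at most $(\pi m)^2$. Hence
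$$\pi m(1-\pi m)\le\Pr[y\ne0]\le\pi m,\qquad\Big|\mathbb E\varphi(y)-\pi\sum_v\varphi(Y_v)\Big|\le2\Gamma(\pi m)^2.$$
By Hoeffding's inequality, with high probability the empirical means of $\mathbf 1[y\ne0]$ and $\varphi(y)/\Gamma$ are within $\xi^2$ of their expectations at every rate.

If all sums vanish, output zeros, which is correct for $m=0$. If $m\ge1$, some rate has $4\xi\le\pi m<8\xi$, and at that rate at least a $\xi$ fraction of the sums are nonzero. Use the smallest rate at which this fraction is at least $\xi$. It satisfies $\xi/2\le\pi m<8\xi$, so $\hat m=8\xi/\pi$ works.

At this rate, the empirical mean of $\varphi(y)/\pi$ is within $129\xi^2\Gamma/\pi=O(\xi\Gamma m)$ of $\sum_v\varphi(Y_v)$. Adding $129\xi^2\Gamma/\pi$ gives $\hat S$. ∎

### 4.2 The Algorithm

Suppose we have pivots $p_1,\dots,p_k$ and a set $T$ partitioned into $T_1,\dots,T_k$. Put $T_0=\emptyset$ and $T_J=\bigcup_{i\in J}T_i$.

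**Definition 1.** The *signature* of a pair $(J,U)$, where $J\subseteq[k]$ and $U\subseteq T$, is
$$\big(|J|-1,\ \mathbf 1_U-\mathbf 1_{T_J}\big)\in\mathbb Z\times\mathbb Z^T.$$
For a vertex $v$, let $J_v=\{i:p_i\in N[v]\}$, and let $s_v$ be the signature of $(J_v,N[v]\cap T)$.

The matrix with rows $s_v$ has first column $\sum_ia_{p_i}-\mathbf 1$. Its column for $q\in T_i$ is $a_q-a_{p_i}$. So its sketch can be assembled from sketches of the columns $a_q$ after the stream.

**Definition 2.** Let $\hat f(U)=\min_{0\le i\le k}|U\triangle T_i|/\sigma$. For $s\in\mathbb Z\times\mathbb Z^T$, define:

- $\hat r(s)$ as the number of nonzero $T$-coordinates of $s$, divided by $\sigma$;
- $f^+(s)$ as the maximum of $\hat f(U)$ over pairs $(J,U)$ with signature $s$ and $|U|\le(1+2\eta)\sigma\Delta$;
- $\varphi(s)$ as $f^+(s)-\hat r(s)$ truncated to $[-\Gamma,\Gamma]$, or as $0$ if there is no such pair.

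A pair with signature zero has $U=T_i$ for some $i$, so $\varphi(0)=0$.

---

**Algorithm 1.** Estimating the cost of a $(d,\Delta)$-graph

**Pre-Processing:**

1. Draw a sequence $P$ of $\lceil\sigma n\rceil$ independent uniform vertices. Put each vertex in $T$ independently with probability $\sigma$, and abort if $|T|>2\sigma n$.
2. Let $Q=P\cup T$. Draw a uniform $\omega_u\in[n^5]$ for each $u\in Q$.

**During the Stream:**

1. For each $q\in Q$, maintain the fingerprint $\sum_{u\in N[q]\cap Q}\omega_u$ and the sketch $\Pi a_q$.
2. Maintain the sketch of Lemma 4.1.
3. Run Theorem 1 with $\zeta=\varepsilon\tau'/8$. Call its output $Z_1$.

**Post-Processing:**

1. Group $Q$ by fingerprint. If some group misses $P$, output $Z_1$. Otherwise, let $p_i$ be the first vertex of $P$ in group $i$, and let $T_i$ be the part of $T$ in group $i$.
2. Compute $\hat F$ by Lemma 4.1. Compute $\hat m,\hat S$ by Lemma 4.2, applied to the rows $s_v$ and the function $\varphi$.
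3. If $d\hat m+\hat F\le\tau d^2$, output $Z_2=(1+\varepsilon/3)(\hat F/2+\hat S)$. Otherwise output $Z_1$.

---

The counters are linear in $A$, so deletions are supported. Since $|Q|=O(\kappa n/d)$, the space is as claimed.

### 4.3 Analysis on Tame Graphs

Call $G$ *tame* if some set $X$ of at most $\tau d$ vertices has $\mathsf{OPT}(G-X)\le\tau d^2$. This is the property that the final test certifies. In this subsection we assume that $G$ is tame.

Let $H=\{v:e_v>d/10\}$, and let $C_1,\dots,C_k$ be the clusters of $\mathcal O$ that are not contained in $H$. Put $C_0=\emptyset$.

**Claim 4.3.** *We have $|H|=O(\tau d)$ and $\mathsf{OPT}=O(\tau d\Delta)$, and only $O(\tau d^2)$ errors avoid $H$. For $i\in[k]$, we have $(1-O(\tau))d\le|C_i|\le2\Delta$ and $|C_i\setminus H|\ge|C_i|/2$.*

*Proof.* Fix an optimal clustering $\mathcal C$ of $G-X$. Let $H'$ consist of $X$ and the vertices with more than $d/1000$ disagreements in $\mathcal C$. Then $|H'|\le2001\tau d\le d/1000$.

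If $C\in\mathcal C$ and $v\in C\setminus H'$, then $|N[v]\triangle(C\setminus H')|\le d/500$. Since $d_v\ge d$, each nonempty $C\setminus H'$ is an atom. By Lemma 2.4, $\mathcal O$ and $\mathcal C$ agree on $V\setminus H'$. So $e_v\le d/500$ outside $H'$, which gives $H\subseteq H'$.

It follows that at most $\tau d^2+|H'|d/10=O(\tau d^2)$ errors avoid $H$. At most $|H|\Delta$ errors meet $H$, which bounds $\mathsf{OPT}$.

Each $C_i$ contains a vertex outside $H$, so $0.9d\le|C_i|\le2\Delta$, and hence $|C_i\setminus H|\ge|C_i|/2$. By averaging, some $v\in C_i\setminus H$ has $O(\tau d)$ errors that avoid $H$. Then $e_v=O(\tau d)$, so $|C_i|\ge d-O(\tau d)$. ∎

For the analysis, extend $P$ to an infinite sequence and let $p_i$ be its first vertex in $C_i\setminus H$. These vertices are independent and uniform in their sets, and they are independent of $T$. Let $M_v=\bigcup_{i\in J_v}C_i$, the neighborhood that the pivots predict for $v$. The following events hold together with probability $0.9$.

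- **(E1)** The algorithm's groups are the sets $Q\cap C_i$, and its pivots are the $p_i$.
- **(E2)** $\sum_i|C_i|e_{p_i}=O(\mathsf{OPT})$ and $\sum_{q\in T}e_q=O(\sigma\,\mathsf{OPT})$. The pivots have $O(\tau d)$ errors to $V\setminus H$ in total.
- **(E3)** $|M_v|=O(\Delta\log n)$ for all $v$.
- **(E4)** $\big||U\cap T|/\sigma-|U|\big|\le\eta(|U|+d)$ whenever $U$ is $V$, $C_i$, $N[v]\triangle C_i$ or $N[v]\triangle M_v$, where $0\le i\le k$.

For (E1), $Q$ contains a given vertex with probability at most $3\sigma$, and a given pair with probability at most $9\sigma^2$. By Claim 4.3, it contains a vertex of $H$ or an error with probability $O(\kappa^2\tau)\le0.01$. Otherwise its positive graph is the disjoint union of the cliques $Q\cap C_i$. With high probability, $P$ meets every $C_i\setminus H$ and distinct cliques have distinct fingerprints.

Event (E2) follows from Claim 4.3 and three uses of Markov's inequality. For (E3), $|M_v|$ is a sum of independent terms in $[0,2\Delta]$ with mean at most $2\Delta$, so Proposition 2.1 applies. That proposition also gives (E4). We now assume all four events.

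Let $B$ consist of $H$ and all vertices that form an error with some pivot. Define
$$f(v)=\min_{0\le i\le k}|N[v]\triangle C_i|,\qquad r(v)=|N[v]\triangle M_v|.$$
The conditions $i\in J_v$ and $v\in C_i$ differ exactly when $\{v,p_i\}$ is an error. In particular, $v\in C_i\setminus B$ has $J_v=\{i\}$ and $M_v=C_i$. We also have
$$|B|=O(\tau d),\qquad|B|+\sum_{v\in B}|J_v|=O(\mathsf{OPT}/d),\qquad\sum_vr(v)=O(\mathsf{OPT}).\tag{4}$$
The first two bounds follow from (E2), Claim 4.3 and $|H|\le20\,\mathsf{OPT}/d$. For the third, let $C(v)$ be the $C_i$ that contains $v$, or $\emptyset$ if there is none. In the latter case $\mathcal O(v)\subseteq H$ and $|H|\le e_v$. So always $|N[v]\triangle C(v)|\le2e_v$, while $\sum_v|C(v)\triangle M_v|=\sum_i|C_i|e_{p_i}$.

The next lemma says that the optimum charges $f(v)$ to each vertex of $B$, whereas the residual charges $r(v)$.

**Lemma 4.4.** *Let $E_1$ be the number of errors that avoid $B$. Then*
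$$\mathsf{OPT}\le E_1+\sum_{v\in B}f(v)\le(1+O(\tau))\mathsf{OPT},$$
$$-O(\tau)\,\mathsf{OPT}\le\tfrac12\|R\|_F^2-E_1-\sum_{v\in B}r(v)\le O(\mathsf{OPT}^2/d^2).$$

*Proof.* By (4), $|B|^2=O(\tau)\mathsf{OPT}$. By (1) and the choice $C_i=C(v)$, we have $e_v\le f(v)\le e_v+|H|$. The sum $E_1+\sum_{v\in B}e_v$ counts errors inside $B$ twice and all other errors once. This proves the first line.

If $u\notin B$, then $R_{uv}=\mathbf 1[u\in N[v]]-\mathbf 1[u\in M_v]$. Since $R$ is symmetric,
$$\|R\|_F^2=2E_1+2\sum_{v\in B}|(N[v]\triangle M_v)\setminus B|+\sum_{u,v\in B}R_{uv}^2.$$
Removing $B$ decreases the middle sum by at most $|B|^2$. Also $R_{uv}=A_{uv}-|J_u\cap J_v|$, so $R_{uv}^2\le1+|J_u||J_v|$. By (4), the last sum is $O(\mathsf{OPT}^2/d^2)$. ∎

It remains to see how well $\varphi$ replaces $r$ by $f$. Write $\hat f_v=\hat f(N[v]\cap T)$. By (E4), the true pair $(J_v,N[v]\cap T)$ meets the size limit in Definition 2, so $f^+(s_v)\ge\hat f_v$. Moreover, $\hat r(s_v)=|(N[v]\triangle M_v)\cap T|/\sigma$. By (E3) and (E4), no value $\varphi(s_v)$ is truncated. Event (E4), the bounds (4) and Lemma 4.4 give
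$$\sum_{v\in B}\Big(|\hat f_v-f(v)|+|\hat r(s_v)-r(v)|\Big)\le\eta\sum_{v\in B}\big(f(v)+r(v)+2d\big)=O(\eta)\,\mathsf{OPT}.\tag{5}$$
Let $t=\min_{i\in[k]}|T_i|$. By Claim 4.3 and (E4), $t\ge(1-O(\eta))\sigma d$.

**Claim 4.5.** *If $v\notin B$, then $\varphi(s_v)=0$.*

*Proof.* Here $r(v)=e_v\le d/10$, so $\sigma\hat r(s_v)\le t/2$. Any pair $(J,U)$ with signature $s_v$ has $J=\{i\}$ for some $i$, and $|U\triangle T_i|=\sigma\hat r(s_v)$. Every other $T_{i'}$, including $T_0$, is at distance at least $|T_i|-t/2\ge t/2$ from $U$. Hence $\hat f(U)=\hat r(s_v)$. ∎

The following lemma is where the exact value of $\alpha^*$ enters.

**Lemma 4.6.** *For every $v$, $\ f^+(s_v)\le(1+O(\eta))\,\alpha^*\hat f_v$.*

*Proof.* Let $(J,U)$ be the true pair, and let $(J',U')$ attain $f^+(s_v)$. Put $I=J\setminus J'$ and $I'=J'\setminus J$. Equality of the signatures gives $|I|=|I'|=:j$ and $\mathbf 1_U-\mathbf 1_{U'}=\mathbf 1_{T_I}-\mathbf 1_{T_{I'}}$. Therefore
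$$U=U_0\sqcup T_I,\qquad U'=U_0\sqcup T_{I'}$$
for a set $U_0$ disjoint from $T_I\cup T_{I'}$. If $j=0$ we are done, so let $j\ge1$.

Let $g=\max_{0\le i\le k}(2|U_0\cap T_i|-|T_i|)$, which lies in $[0,|U_0|]$. Since $|U\triangle T_i|=|U|-(2|U\cap T_i|-|T_i|)$,
$$\sigma\hat f(U)=|U|-\max\Big\{g,\ \max_{i\in I}|T_i|\Big\}=(|U_0|-g)+L(I).$$
Here $L(I)$ is the sum of the $j$ smallest among the $j+1$ numbers $g$ and $|T_i|$, $i\in I$. The same formula holds for $U'$ and $I'$.

The set $U'$ misses $T_I$. So the $j+1$ numbers for $I'$ have sum at most
$$|U'|\le\min\{(1+2\eta)\sigma\Delta,\ |T|-t\}=:2h.$$
Each of them, except possibly the largest, is thus at most $h$. There are two cases.

- If $g\ge t$, then $L(I)\ge jt$ and $L(I')\le jh$.
- If $g<t$, then $g$ is the smallest number in both lists. So $L(I)\ge g+(j-1)t$ and $L(I')\le g+(j-1)h$.

In both cases $\hat f(U')\le\max\{1,h/t\}\hat f(U)$.

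Finally, $j\ge1$ implies $k\ge2$, so $n\ge1.8d$. Hence $|T|-t\le\sigma(n-d+O(\eta)n)\le(1+O(\eta))\sigma(n-d)$. This gives $h/t\le(1+O(\eta))\alpha^*$. ∎

### 4.4 Putting the Estimators Together

**Finalizing the proof of Theorem 2.** Assume that Theorem 1 and both sketching tools succeed, and that (E1)–(E4) hold if $G$ is tame. This happens with probability at least $2/3$. We establish four statements.

*(a) If $G$ is tame, then $Z_2$ is a valid answer.* Let $\Phi=\frac12\|R\|_F^2+\sum_v\varphi(s_v)$. By Lemma 4.4, Claim 4.5 and (5),
$$-O(\eta)\,\mathsf{OPT}\le\Phi-E_1-\sum_{v\in B}f^+(s_v)\le O(\eta)\,\mathsf{OPT}+O(\mathsf{OPT}^2/d^2).\tag{6}$$
Claim 4.3 gives $\mathsf{OPT}/d^2=O(\tau\Delta/d)=O(\tau\alpha^*)$. Using Lemma 4.6, (5) and the first line of Lemma 4.4, we obtain
$$(1-O(\eta))\mathsf{OPT}\le\Phi\le(1+O(\eta))\alpha^*\mathsf{OPT}.$$

A vertex outside $B$ with no error to $T$ has signature zero. Let $m$ be the number of nonzero signatures. By (E2), (4) and Lemma 4.4,
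$$m=O(\kappa\,\mathsf{OPT}/d),\qquad\|R\|_F^2=O(\mathsf{OPT}+\mathsf{OPT}^2/d^2).\tag{7}$$
Both tools err only upward, by a total of $O(\eta\|R\|_F^2+\xi\Gamma m)=O(\eta\alpha^*)\mathsf{OPT}$. Since $\eta=c\varepsilon$, we get $\mathsf{OPT}\le Z_2\le(1+\varepsilon)\alpha^*\mathsf{OPT}$.

*(b) If the final test passes, then $G$ is tame.* This holds whatever the groups and pivots are. The set $X=\{v:|J_v|\ne1\}$ has size at most $m\le\hat m\le\tau d$. Clustering the other vertices by the value of $J_v$ costs at most $\|R\|_F^2\le\tau d^2$ in $G-X$.

*(c) If $\mathsf{OPT}\le\tau'd^2$, then the algorithm outputs $Z_2$.* Such a graph is tame, so every group has a pivot. By (7), $d\hat m+\hat F=O(\kappa\,\mathsf{OPT})\le\tau d^2$.

*(d) If $\mathsf{OPT}>\tau'd^2$, then $Z_1$ is a valid answer.* Its additive error is $\zeta d\Delta\le\frac\varepsilon8\cdot\frac\Delta d\,\mathsf{OPT}\le\frac\varepsilon2\alpha^*\mathsf{OPT}$.

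By (a) and (b), the algorithm is correct when it outputs $Z_2$. By (c) and (d), it is correct when it outputs $Z_1$. The median of $O(\log n)$ copies succeeds with high probability. ∎

**Corollary 4.7.** *On $(d,\Delta)$-graphs, two passes over a dynamic stream give a $(1+\varepsilon)$-approximation with high probability, using $\frac nd\cdot\mathrm{poly}(\Delta/d,\log n,1/\varepsilon)$ bits.*

*Proof.* Compute $Z_1$ with $\zeta=\varepsilon\tau d/(8\Delta)$, so that $Z_1\le(1+\varepsilon/8)\mathsf{OPT}+\varepsilon\tau d^2/8$. If $Z_1>\tau d^2$, it is a $(1+\varepsilon)$-approximation and we output it. Otherwise $\mathsf{OPT}\le\tau d^2$. Then $G$ is tame and $\mathsf{OPT}^2/d^2\le\tau\,\mathsf{OPT}$.

For this case, run the sketches of Algorithm 1 with $\xi$ multiplied by $d/\Delta$. Identify $V$ with $[n]$. For each set in Lemma 4.2, also sketch the sum of $v\cdot s_v$ over the set. If the set contains exactly one nonzero row, the two sums reveal its vertex $v$. In the second pass, read $N[v]\cap T$ and use $\hat f_v$ in place of $f^+(s_v)$.

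On all other sets, the proof of Lemma 4.2 needs only a value in $[-\Gamma,\Gamma]$ that is zero when the row sum is zero. So the proof still applies, and (6) holds with $\hat f_v$ in place of $f^+(s_v)$. Every error term in (a) is now $O(\eta)\mathsf{OPT}$. Take a median as before. ∎

## 5 A Lower Bound for Factors below $\alpha^*$

We show that the loss in Lemma 4.6 cannot be avoided in one pass. The hard graphs are unions of cliques in which one vertex is joined to a second clique.

**Theorem 3.** *Let $2\le d\le\Delta\le n$ be integers with $\Delta\ge n-d$ or $\Delta\le n-2d$, and let $1\le\alpha<\alpha^*$. A single-pass algorithm that outputs an $\alpha$-approximation on $(d,\Delta)$-graphs with probability $2/3$ needs $\Omega(n-2\alpha d)$ bits, even in insertion-only streams.*

If $1\le\alpha\le(1-\varepsilon)\alpha^*$, then $2\alpha d\le(1-\varepsilon)n$. So the theorem implies Result 2.

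**Claim 5.1.** *Take a disjoint union of positive cliques, two of which are $C$ and $K$ with $|K|\ge|C|-1$. Join one vertex $u\in C$ to all of $K$. The resulting instance has optimum $|C|-1$.*

*Proof.* Moving $u$ to $K$ costs $|C|-1$. Conversely, match each $w\in C\setminus\{u\}$ to a distinct $w'\in K$. The triples $\{w,u,w'\}$ share no pair. Each has exactly two positive pairs, so each contains a disagreement in every clustering. ∎

### 5.1 The Family of Hard Instances

Let $q=\lfloor\alpha(d-1)\rfloor+1$, so that $d\le q\le\alpha d$. Since $1\le\alpha<\alpha^*$, we have $2q+1\le\min\{\Delta,n-d\}$. Let $z=0$ if $\Delta\ge n-d$, and let $z=d$ otherwise. In both cases
$$s:=n-(2q+1)-d-z\ge0.$$
Fix the following disjoint sets of vertices:

- a set $K$ of size $q$;
- $1+\lfloor s/(2d)\rfloor$ *small* sets of size $d$;
- $1+\lfloor s/(2q+2)\rfloor$ *large* sets of size $q+1$.

At least $z$ vertices remain. If $z=0$, add all remaining vertices to $K$. Otherwise, split them into filler sets with sizes in $[d,2d)$.

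The small sets cover at least $m:=\max\{d,\lceil s/2\rceil\}$ vertices, and so do the large sets. Since $n-2q\le s+3d\le5m$, we have $m\ge(n-2\alpha d)/5$. Fix distinct vertices $u_1,\dots,u_m$ in small sets and $u'_1,\dots,u'_m$ in large sets.

---

**Overlapping-Cliques: a family of graphs from INDEX**

1. Alice holds $x\in\{0,1\}^m$. For every $i$ with $x_i=1$, she exchanges $u_i$ and $u'_i$ between their sets. She streams all pairs inside $V\setminus K$, labeled $(+)$ exactly when both ends lie in the same set.
2. Bob holds $j\in[m]$. He streams all pairs that meet $K$, labeled $(+)$ exactly when both ends lie in $K\cup\{u_j\}$.

---

Each pair arrives exactly once, and all degrees are at least $d$. If $z=d$, all degrees are at most $2q+1\le\Delta$. If $z=0$, every neighborhood misses a whole small or large set, so all degrees are at most $n-d\le\Delta$. The input is therefore a $(d,\Delta)$-graph.

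**Finalizing the proof of Theorem 3.** By Claim 5.1, $\mathsf{OPT}=d-1$ if $x_j=0$, and $\mathsf{OPT}=q>\alpha(d-1)$ if $x_j=1$. Alice sends the algorithm's memory to Bob, who finishes the stream and compares the output with $q$. This solves INDEX with probability $2/3$, so the memory has $\Omega(m)$ bits by Proposition 2.3. ∎

## 6 Lower Bounds for Arbitrary Factors

The bounds in this section hold however large the factor is. Both are short variations on known reductions. The first adapts the use of disjointness in [ACG+15] to our degree constraints. The second scales up an INDEX reduction, which [LVZ26] used for additive error $n/3$ in node-arrival streams.

**Theorem 4.** *The following hold for every $\alpha\ge1$, in insertion-only streams and for success probability $2/3$.*

1. *If $d\ge2$, $\Delta\ge2d$ and $n\ge5d$, then a $p$-pass $\alpha$-approximation on $(d,\Delta)$-graphs needs $\Omega(n/(pd))$ bits.*
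2. *If $1/n\le\delta\le1/200$, then a single-pass $(\alpha,\delta n^2)$-approximation on unrestricted graphs needs $\Omega(1/\delta)$ bits.*

*Proof of part 1.* Let $x,y\in\{0,1\}^m$ be a disjointness instance with $m=\lfloor(n-d)/(3d+2)\rfloor$. For each coordinate $i$, create three cliques $C_1,C_2,C_3$ of size $d$ and two further vertices $u,v$. Alice joins $u$ to $C_1$ if $x_i=1$, and to $C_2$ otherwise. Bob joins $v$ to $C_1$ if $y_i=1$, and to $C_3$ otherwise.

The leftover vertices form cliques with sizes in $[d,2d)$, and all other pairs are negative. Alice streams the pairs that meet a vertex of type $u$, and Bob streams the rest. All degrees lie in $[d,2d]$. The optimum is zero exactly when no $i$ has $x_i=y_i=1$, so Proposition 2.3 gives the bound. ∎

*Proof of part 2.* Let $m=\lfloor1/(100\delta)\rfloor\ge2$. Form $3m$ positive cliques, called blocks, of size $b=\lfloor n/(3m)\rfloor\ge n/(6m)$. Leave the other vertices isolated. Name $2m$ of the blocks $U_i,U'_i$, and let $K$ be the union of the others.

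Alice streams the pairs that avoid $K$. She merges $m$ blocks into one clique, taking $U_i$ if $x_i=1$ and $U'_i$ otherwise. Bob streams the remaining pairs and makes $K\cup U_j$ a clique.

If $x_j=0$, then $\mathsf{OPT}=0$. If $x_j=1$, choose one uniform vertex from each block. By Claim 5.1, these vertices span at least $m-1$ errors. Each error between two blocks is chosen with probability $1/b^2$. Hence
$$\mathsf{OPT}\ge(m-1)b^2\ge\frac{n^2}{72m}>\delta n^2.$$
The estimate therefore determines $x_j$, and Proposition 2.3 gives the bound. ∎

Theorem 1 with $\Delta=n$, $d=\delta n$ and $\zeta=\varepsilon$ gives a $(1+\varepsilon,\delta n^2)$-approximation of any graph in $\delta^{-1}\mathrm{poly}(\log n/\varepsilon)$ bits. Together with Theorem 4, this proves Result 3.
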